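\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Mag}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Basin of Self-Penalization in Kernel Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
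\maketitle

\begin{abstract}
We study projected gradient flow on the feature weights $\beta$ in the problem
\[
\min_{\beta,f}\ \tfrac12\En[(Y-f(\beta^{1/q}\odot X))^2]+\tfrac{\lambda}{2}\norm{f}_{\HH}^2
\quad\text{subject to}\quad \beta\in[0,M]^p,
\]
where $\HH$ has kernel $h(\norm{x-x'}_q^q)$. Jordan, Liu and Ruan proved that the flow sets all noise weights exactly to zero, with probability $1-e^{-cn\lambda^8}$, if $q=1$, a main effect is present, and the flow starts at the origin. We prove exact sparsity for $q\in\{1,2\}$, for every nonzero signal and every bounded nondegenerate noise distribution, from full-support initializations whose noise weights are at most of order $\lambda^{1/3}$. We also improve $n\lambda^8$ to $n\lambda^2$. Both exponents, $1/3$ and $2$, are optimal for both values of $q$.
\end{abstract}

\section{Introduction}

Suppose we observe $n$ independent copies of a response $Y$ and a feature vector $X\in\R^p$, and want a predictor that uses few features. One approach gives each feature a weight and learns the weights together with a kernel ridge regression (KRR):
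\begin{equation}\label{eq:obj}
\min_{\beta\in[0,M]^p}F_n(\beta),\qquad
F_n(\beta)=\min_{f\in\HH}\ \tfrac12\En[(Y-f(\beta^{1/q}\odot X))^2]+\tfrac\lambda2\norm{f}_\HH^2 .
\end{equation}
Here $\HH$ is the reproducing kernel Hilbert space (RKHS) with kernel $h(\norm{x-x'}_q^q)$ and $q\in\{1,2\}$. Although \eqref{eq:obj} has no penalty on $\beta$, \citet{JLR21} found that gradient flow can set the weights of the noise variables exactly to zero. They named this effect \emph{self-penalization}.

Their main result has two parts. For a metric learning objective, any initialization of full support works (their Theorem 1A). For KRR (their Theorem 1B), they require $q=1$, a variable with $\E[Y|X_l]\ne\E[Y]$, and the initialization $\beta(0)=0$; the failure probability is $e^{-cn\lambda^8}$. Based on experiments, they suggested that the first two conditions are unnecessary and that any full-support initialization should work for KRR too.

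To see the difficulty, take $Y=X_1X_2$ with independent centered features. The population gradient vanishes at the origin, so it is natural to start from positive weights. Since we do not know which variables matter, the noise variables receive positive weights as well. How much initial noise weight can the flow remove, and how many samples does it need? We give the following answers.
\begin{itemize}
\item Noise weight of order $\lambda^{1/3}$ is removed in finite time, for both values of $q$ and without any main effect (Theorem~\ref{thm:main}).
\item The failure probability decays exponentially in $n\lambda^2$ (Theorems~\ref{thm:main} and~\ref{thm:origin}).
\item Neither rate can be improved (Theorems~\ref{thm:radius} and~\ref{thm:sample}). In particular, an arbitrary full-support initialization does not suffice.
\end{itemize}

Section~\ref{sec:setup} gives the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:radial} proves the gradient inequality behind them, and Section~\ref{sec:dynamics} applies it to the flow. Section~\ref{sec:limits} proves the lower bounds. Section~\ref{sec:discussion} discusses related work.

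\subsection{Notation}
The population and empirical distributions are $\Q$ and $\Q_n$, with expectations $\E$ and $\En$. A prime marks an independent copy from the same distribution; thus $\En[g(X,X')]$ averages over all $n^2$ pairs of observations. We write
\[
d_j(x,x')=|x_j-x_j'|^q,\qquad D_T=\sum_{j\in T}\beta_jd_j,\qquad D=D_{[p]} .
\]
For $q=2$, let $\phi(u)=u$. For $q=1$, let $\phi(u)\in L^2(\R)$ be $\operatorname{sign}(u)$ times the indicator of the interval between $0$ and $u$. In both cases $\norm{\phi(u)}^2=|u|^q$ and
\begin{equation}\label{eq:negtype}
|u-u'|^q=|u|^q+|u'|^q-2\ip{\phi(u)}{\phi(u')} .
\end{equation}
The positive constants $c,C$ may change from line to line.

\section{Problem Setup}\label{sec:setup}

Throughout, $q\in\{1,2\}$, $\lambda\in(0,1]$ and $\B=[0,M]^p$. Let $F$ be the objective \eqref{eq:obj} with $\E$ in place of $\En$. The \emph{gains} over the zero predictor are
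\[
G(\beta)=\tfrac12\E[Y^2]-F(\beta),\qquad G_n(\beta)=\tfrac12\En[Y^2]-F_n(\beta).
\]
We study the empirical projected gradient flow
\begin{equation}\label{eq:flow}
\dot\beta(t)\in-\nabla F_n(\beta(t))-\mathcal N_\B(\beta(t)),
\end{equation}
where $\mathcal N_\B$ is the normal cone and $\beta(0)\in\B$ is deterministic. Our assumptions are those of \citet{JLR21}.

\begin{assumption}\label{ass:kernel}
We have $h(u)=\int e^{-\omega u}\mu(d\omega)$ for a probability measure $\mu$ supported in $[m_\mu,M_\mu]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}\label{ass:data}
We have $\E[Y]=0$, $|Y|\le M_Y$, $\norm{X}_\infty\le M_X$, and $\E[d_j(X,X')]\ge\sigma>0$ for all $j$.
\end{assumption}

\begin{remark}
Normalizing $\mu$ only rescales $\lambda$. The choice $h(u)=e^{-u}$ gives the Laplace and Gaussian kernels. The last condition in Assumption~\ref{ass:data} says that no feature is constant.
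\end{remark}

Unless stated otherwise, constants depend only on $(\mu,M,M_X,M_Y,\sigma)$. In particular they do not depend on $n$, $p$ or $\lambda$. Appendix~\ref{app:prelim} collects the standard facts about KRR and the flow that we use.

\section{Main Results}\label{sec:main}

\begin{definition}[\citealp{JLR21}]
The signal set $S$ is the smallest subset of $[p]$ for which $\E[Y|X]=\E[Y|X_S]$ and $X_S$ is independent of $X_{S^c}$. We write $N=S^c$ and $s=|S|$.
\end{definition}

The noise variables $X_N$ may depend on one another in any way. Our goal is the property
\begin{equation}\label{eq:goal}
\emptyset\ne\supp\beta(t)\subseteq S\quad\text{and}\quad \E[Y|X_{\supp\beta(t)}]\ne0\qquad\text{for all }t\ge\tau ,
\end{equation}
where the conditional expectation refers to a fresh sample. The first half is the conclusion of \citet{JLR21}. The second half says that the selected variables are predictive.

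\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:data}, there are constants $\delta,c,C>0$ with the following property. Let $\gamma=G(\beta(0))$, and suppose that $\gamma>0$,
\begin{equation}\label{eq:conditions}
\sqrt p\,\norm{\beta_N(0)}_2\le\delta\lambda^{1/3},\qquad\text{and}\qquad n\lambda^2\gamma\ge C\,(s\log(2s)+\log p).
\end{equation}
Then with probability at least $1-e^{-cn\lambda^2\gamma}$, property \eqref{eq:goal} holds with $\tau=C\norm{\beta_N(0)}_2/(\lambda\gamma)$.

The condition $\gamma>0$ holds whenever $S\neq\emptyset$ and $\beta(0)$ has full support.
\end{theorem}

\begin{remark}
The initialization needs no knowledge of $S$: any $\beta(0)\in\B$ with all coordinates in $(0,\delta\lambda^{1/3}/p]$ qualifies. For fixed $\lambda$ and large $n$ the probability is $1-e^{-c'n}$, as for metric learning. If the signal is a pure interaction, meaning that $\E[Y|X_T]=0$ for all $T\subsetneq S$, then \eqref{eq:goal} gives exact recovery: $\supp\beta(t)=S$. Finally, independence of $X_S$ and $X_N$ can be relaxed to a maximal correlation of at most $c\lambda\sqrt\gamma$ (Appendix~\ref{app:dependence}).
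\end{remark}

When there is a main effect, the flow quickly acquires a constant gain, and $\gamma$ drops out of the bound.

\begin{theorem}\label{thm:origin}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:data}, suppose that for some $l$ we have $\E[Y|X_l]\ne0$ (if $q=1$) or $\E[YX_l]\ne0$ (if $q=2$). There are $\delta,c,C>0$, depending on $(\Q,\mu,M)$ but not on $n$ or $\lambda$, with the following property. If $\norm{\beta(0)}_2\le\delta\lambda^{1/3}$, then with probability at least $1-Ce^{-cn\lambda^2}$, property \eqref{eq:goal} holds with $\tau=C(\lambda^2+\norm{\beta_N(0)}_2/\lambda)$.
\end{theorem}

\begin{remark}
The case $q=1$, $\beta(0)=0$ is the setting of Theorem 1B of \citet{JLR21}. The range of ridge parameters for which the probability tends to one grows from $\lambda\gg n^{-1/8}$ to $\lambda\gg n^{-1/2}$.
\end{remark}

The next theorem shows that $\delta$ in \eqref{eq:conditions} cannot be replaced by a large constant, however large the sample.

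\begin{theorem}\label{thm:radius}
Let $h(u)=e^{-u}$ and $M=1$. There are absolute constants $p,\sigma,C,\lambda_0$ such that the following holds for each $q\in\{1,2\}$ and $\lambda\le\lambda_0$. There are a distribution satisfying Assumption~\ref{ass:data} with $M_X=4$, $M_Y=1$, $Y=X_1$ and $S=\{1\}$, and a full-support initialization with $\sqrt p\,\norm{\beta_N(0)}_2\le C\lambda^{1/3}$ and $\gamma\ge1/4$, for which
\[
\lim_{n\to\infty}\PP\big(\beta_N(t)\ne0\text{ for all }t\ge0\big)=1 .
\]
\end{theorem}

The last theorem shows that the exponent $n\lambda^2$ and the requirement $n\lambda^2\gtrsim\log p$ are both necessary.

\begin{theorem}\label{thm:sample}
Let $h(u)=e^{-u}$ and $M=1$. Let $X_1,\dots,X_p,\zeta$ be independent uniform signs and $Y=X_1+6\zeta$. There are absolute constants $c,C,n_0,\lambda_0$ such that for $q\in\{1,2\}$, $n\ge n_0$, $\lambda\le\lambda_0$ and every initialization,
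\[
\PP\big(\beta_N(t)\neq0\text{ for arbitrarily large }t\big)\ge\tfrac12\Big[1-\big(1-ce^{-Cn\lambda^2}\big)^{p-1}\Big].
\]
\end{theorem}

\subsection{Proof outline}
Following \citet{JLR21}, we look for an invariant set on which the noise weights are pushed to zero. They show that each partial derivative $\partial_jF$, $j\in N$, is positive when the gain is bounded below and $\norm{\beta_N}_1\lesssim\lambda^3$. We make three changes.
\begin{itemize}
\item We bound only the radial derivative $\sum_{j\in N}\beta_j\partial_jF_n$. This is enough to make $\norm{\beta_N}_2$ decrease at a fixed rate.
\item We test the optimality condition of KRR against the part of the fit that depends on the noise. Adding the resulting identity to the radial derivative cancels a second-order error term. The remaining error is cubic in $\norm{\beta_N}_1$, which explains the radius $\lambda^{1/3}$.
\item We argue directly with the empirical fit and never compare it with the population fit. Randomness enters the gradient bound through one quantity $\Delta$, of order $n^{-1/2}$, whose definition does not involve $\lambda$.
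\end{itemize}

\section{Radial Self-Penalization}\label{sec:radial}

\subsection{The gradient bound}
We first define $\Delta$. Put $L=(1+M_X^q)^2$ and $\xi(u)=L^{-1/2}(1,|u|^q,\sqrt2\phi(u))$. Then $\norm{\xi(u)}\le1$ for $|u|\le M_X$, and \eqref{eq:negtype} becomes
\begin{equation}\label{eq:xi}
|u-u'|^q=L\ip{\xi(u)}{\mathsf U\xi(u')},\qquad \mathsf U(a_1,a_2,a_3)=(a_2,a_1,-a_3),
\end{equation}
where $\mathsf U$ is unitary. For $J=(j_1,\dots,j_m)\in N^m$, let $\xi_J(x)=\xi(x_{j_1})\otimes\dots\otimes\xi(x_{j_m})$, with $\xi_J=1$ when $m=0$.

For $\alpha\in\R_+^S$, let $\psi_\alpha(x)=\exp(-\norm{\alpha^{1/q}\odot x_S-\cdot\,}_q^q)$. This is a unit vector in the RKHS of the Laplace ($q=1$) or Gaussian ($q=2$) kernel on $\R^S$, and
\[
\ip{\psi_\alpha(x)}{\psi_\alpha(x')}=\exp\Big(-\sum_{j\in S}\alpha_jd_j(x,x')\Big).
\]
Define $\Delta$ as the supremum of the quantities
\begin{equation}\label{eq:Delta}
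\big\lVert(\En-\E)[Y\psi_\alpha(X)]\big\rVert
\qquad\text{and}\qquad
2^{-m}\big\lVert\En[Y^a\,\psi_\alpha(X)\otimes(\xi_J(X)-\E\xi_J)]\big\rVert
\end{equation}
over $\alpha\in[0,2M_\mu M]^S$, $a\in\{0,1\}$, $m\ge1$ and $J\in N^m$. The following lemma is proved in Appendix~\ref{app:concentration}.

\begin{lemma}\label{lem:conc}
If $s\geq 1$, $x>0$ and $nx^2\ge C(s\log(2s)+\log p)$, then $\PP(\Delta>x)\le e^{-cnx^2}$.
\end{lemma}

The central estimate is deterministic.

\begin{theorem}\label{thm:radial}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:data}, there are constants $\delta_0,c_0,C_0>0$ such that, if $\Delta\le\delta_0\lambda$, every $\beta\in\B$ with $\norm{\beta_N}_1\le\delta_0\lambda^{1/3}$ satisfies
\begin{equation}\label{eq:radial}
\sum_{j\in N}\beta_j\,\partial_jF_n(\beta)\ \ge\ \norm{\beta_N}_1\Big(c_0\lambda\,G_n(\beta)-C_0\frac{\Delta^2}{\lambda}\Big).
\end{equation}
\end{theorem}

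\subsection{Proof of Theorem~\ref{thm:radial}}
Fix $\beta$ with $b:=\norm{\beta_N}_1\le1$, and let $R$ be the left side of \eqref{eq:radial}. Let $f$ be the empirical KRR fit, viewed as a function of the unweighted input $x$. Let $\norm f$ be its RKHS norm and $z=Y-f(X)$ its residual. In this proof $(X_i,Y_i,z_i)$ refers to the $i$th observation.

\paragraph{Step 1: A family of bilinear forms.}
For a function $g$ on $\R_+$ and finite signed measures $w_1,w_2$ on $[-M_X,M_X]^p$, define
\[
[w_1,w_2]_g=\int\!\!\iint e^{-\omega D_S(x,x')}\,g(\omega D_N(x,x'))\,w_1(dx)\,w_2(dx')\,\mu(d\omega).
\]
This is symmetric in $(w_1,w_2)$ and linear in $g$. Set $g_0(u)=e^{-u}$, $g_1(u)=ue^{-u}$ and $w=\frac1n\sum_iz_i\delta_{X_i}$. The form $[\cdot,\cdot]_{g_0}$ has kernel $h(D)$, so it is positive semidefinite. By Lemma~\ref{lem:krr},
\begin{equation}\label{eq:kkt}
2\lambda R=[w,w]_{g_1},\qquad \lambda^2\norm f^2=[w,w]_{g_0},\qquad [w_1,w]_{g_0}=\lambda\int f\,dw_1\ \text{ for every }w_1 .
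\end{equation}
Define a seminorm by
\[
\norm{w_1}_*^2=\int\ \sup_{m\ge0,\ J\in N^m}4^{-m}\Big\lVert\int\psi_{\omega\beta_S}\otimes\xi_J\,dw_1\Big\rVert^2\mu(d\omega).
\]
By \eqref{eq:xi}, $D_N^m=L^m\sum_{J\in N^m}\beta_{j_1}\cdots\beta_{j_m}\ip{\xi_J(x)}{\mathsf U^{\otimes m}\xi_J(x')}$. The Cauchy--Schwarz inequality therefore gives $|[w_1,w_2]_{u^m}|\le(4LM_\mu b)^m\norm{w_1}_*\norm{w_2}_*$. Summing the power series, we find that if $g$ is entire and $g(u)=O(u^m)$ at $0$, then
\begin{equation}\label{eq:series}
|[w_1,w_2]_g|\le C_g\,b^m\,\norm{w_1}_*\norm{w_2}_* .
\end{equation}

\paragraph{Step 2: Resampling the noise.}
Let $\nu$ be the population law of $X_N$. Put $\bar f(x)=\int f(x_S,x_N')\,\nu(dx_N')$ and $\nu_i=\delta_{X_{i,S}}\otimes\nu$. Then $w=\bar w+e+v$, where
\[
\bar w=\frac1n\sum_iz_i\nu_i,\qquad
e=\frac1n\sum_i(Y_i-\bar f(X_i))(\delta_{X_i}-\nu_i),\qquad
v=-\frac1n\sum_i(f-\bar f)(X_i)\,(\delta_{X_i}-\nu_i).
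\]
Write $W=\norm{\bar w}_*$, $\eta=\norm e_*$ and $r^2=\En[(f-\bar f)^2]$. We treat the three pieces in turn.

The measure $\bar w$ is a product, so $W^2=\int\norm{\En[z\psi_{\omega\beta_S}]}^2\mu(d\omega)$. Since $\E[D_N]\ge\sigma b$ and $D_N\le L$,
\begin{equation}\label{eq:positive}
[\bar w,\bar w]_{g_1}=\int\norm{\En[z\psi_{\omega\beta_S}]}^2\ \E[\omega D_Ne^{-\omega D_N}]\,\mu(d\omega)\ge c_1bW^2,
\qquad c_1=m_\mu\sigma e^{-M_\mu L}.
\end{equation}

The measure $v$ has total variation at most $2r$, so $\norm v_*\le2r$. Its $x_S$-marginal is zero, so $[v,\cdot\,]_1=0$. For the same reason, the first two terms of \eqref{eq:negtype} do not contribute to $[v,v]_u$, and
\begin{equation}\label{eq:vsign}
[v,v]_u=-2\sum_{j\in N}\beta_j\int\omega\Big\lVert\int\psi_{\omega\beta_S}(x)\otimes\phi(x_j)\,v(dx)\Big\rVert^2\mu(d\omega)\le0 .
\end{equation}
Also $\int f\,d(\delta_{X_i}-\nu_i)=(f-\bar f)(X_i)$, so \eqref{eq:kkt} gives the identity
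\begin{equation}\label{eq:identity}
[v,w]_{g_0}=-\lambda r^2 .
\end{equation}

For $e$, we claim that
\begin{equation}\label{eq:eta}
\eta\le\Delta\,(1+\norm f).
\end{equation}
Let $\chi_\omega$ be a unit-norm feature map of the kernel $e^{-\omega D_N}$, and put $\Theta_\omega=\lambda^{-1}\En[z\,\psi_{\omega\beta_S}\otimes\chi_\omega]$. By \eqref{eq:kkt}, $f=\int\ip{\Theta_\omega}{\psi_{\omega\beta_S}\otimes\chi_\omega}\mu(d\omega)$ and $\int\norm{\Theta_\omega}^2\mu(d\omega)=\norm f^2$. Contracting $\Theta_\omega$ against $\E\chi_\omega$, which has norm at most one, gives vectors $\theta_\omega$ with
\[
\bar f=\int\ip{\theta_\omega}{\psi_{\omega\beta_S}}\,\mu(d\omega),\qquad\int\norm{\theta_\omega}\,\mu(d\omega)\le\norm f .
\]
Let $\tilde\xi_J=\xi_J-\E\xi_J$. Then $\int\psi_{\omega\beta_S}\otimes\xi_J\,de=\En[(Y-\bar f)\,\psi_{\omega\beta_S}\otimes\tilde\xi_J]$, which is zero for $m=0$. The maps $\psi_\alpha\otimes\psi_{\alpha'}$ and $\psi_{\alpha+\alpha'}$ have the same inner products. Hence for $m\ge1$ the norm of this vector is at most
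\[
\norm{\En[Y\psi_{\omega\beta_S}\otimes\tilde\xi_J]}+\int\norm{\theta_{\omega'}}\,\norm{\En[\psi_{(\omega+\omega')\beta_S}\otimes\tilde\xi_J]}\,\mu(d\omega')\le2^m\Delta(1+\norm f).
\]
This proves \eqref{eq:eta}.

\paragraph{Step 3: The cancellation.}
Let $y=\bar w+e$, so that $w=y+v$. Add twice \eqref{eq:identity} to the first identity in \eqref{eq:kkt} and expand:
\begin{equation}\label{eq:expand}
2\lambda R-2\lambda r^2=[y,y]_{g_1}+2[v,y]_{g_1+g_0}+[v,v]_{g_1+2g_0}.
\end{equation}
The functions in the last two terms are
\[
(1+u)e^{-u}=1+O(u^2),\qquad(2+u)e^{-u}=2-u+O(u^3).
\]
The first has no linear term and the second has no quadratic term. Their constant terms contribute nothing because $[v,\cdot\,]_1=0$, and the term $-u$ makes a nonnegative contribution by \eqref{eq:vsign}. Using \eqref{eq:positive} for $[\bar w,\bar w]_{g_1}$ and \eqref{eq:series} for everything else, we obtain
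\[
2\lambda R-2\lambda r^2\ge c_1bW^2-Cb(W\eta+\eta^2)-Cb^2r(W+\eta)-Cb^3r^2 .
\]
By Young's inequality, $CbW\eta\le\frac{c_1}4bW^2+C'b\eta^2$, $Cb^2rW\le\frac{c_1}4bW^2+C'b^3r^2$, and $b^2r\eta\le b\eta^2+b^3r^2$. Therefore
\begin{equation}\label{eq:cubic}
2\lambda R\ge\tfrac{c_1}{2}bW^2-Cb\eta^2+(2\lambda-Cb^3)\,r^2 .
\end{equation}
The last term is nonnegative if $b\le\delta_0\lambda^{1/3}$ and $\delta_0$ is small.

\paragraph{Step 4: Relating $W$ to the gain.}
By \eqref{eq:identity}, Cauchy--Schwarz, and \eqref{eq:series} with $m=0$,
\[
\lambda^2\norm f^2=[y,w]_{g_0}-\lambda r^2\le[y,y]_{g_0}^{1/2}\,\lambda\norm f\le C(W+\eta)\,\lambda\norm f .
\]
Thus $W^2\ge c\lambda^2\norm f^2-\eta^2$. Substituting this and \eqref{eq:eta} into \eqref{eq:cubic} gives
\[
2\lambda R\ge b\,\big(c\lambda^2\norm f^2-C\Delta^2\norm f^2-C\Delta^2\big).
\]
If $\Delta\le\delta_0\lambda$ with $\delta_0$ small, the second term in parentheses is at most half of the first. Finally $\norm f^2\ge G_n(\beta)$ by Lemma~\ref{lem:krr}, and \eqref{eq:radial} follows. \qed

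\section{The Gradient Dynamics}\label{sec:dynamics}

Write $\rho(t)=\norm{\beta_N(t)}_2$ and $\eta_0=\min\{\delta_0^2/M_Y^2,\ c_0/(2C_0),\ 1\}$. For $0<g\le M_Y^2$, let
\[
B_g=\big\{\beta\in\B:\ G_n(\beta)\ge g,\ \ \sqrt p\,\norm{\beta_N}_2<\delta_0\lambda^{1/3}\big\}.
\]

\begin{proposition}\label{prop:invariant}
Suppose $\Delta^2\le\eta_0\lambda^2g$. Then $B_g$ is invariant under the flow. If $\beta(t_0)\in B_g$, then \eqref{eq:goal} holds with $\tau=t_0+2\rho(t_0)/(c_0\lambda g)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:flow}, $G_n$ is nondecreasing along the flow. Since $\rho\le\norm{\beta_N}_1\le\sqrt p\,\rho$, Theorem~\ref{thm:radial} applies on $B_g$. Together with Lemma~\ref{lem:flow} it gives
\[
\tfrac12\tfrac{d}{dt}\rho^2\le-\tfrac12c_0\lambda g\,\rho
\]
at almost every time at which $\beta(t)\in B_g$. So $\rho$ cannot increase, and the flow never leaves $B_g$. Moreover $\rho$ decreases at rate at least $c_0\lambda g/2$ until it reaches zero, where it stays.

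For $t\ge\tau$, let $T=\supp\beta(t)\subseteq S$. Suppose $\E[Y|X_T]=0$, which includes the case $T=\emptyset$. Then $\E[Y\psi_{\omega\beta_S(t)}]=0$ for all $\omega$, and Lemma~\ref{lem:krr} gives
\[
G_n(\beta(t))\le\frac1{2\lambda}\int\norm{\En[Y\psi_{\omega\beta_S(t)}]}^2\mu(d\omega)\le\frac{\Delta^2}{2\lambda}<g .
\]
This contradicts $\beta(t)\in B_g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Take $\delta=\delta_0/2$ and $g=\gamma/2$; note that $\gamma\le M_Y^2/2$. By Lemma~\ref{lem:conc}, $\Delta^2\le\eta_0\lambda^2g$ with probability at least $1-e^{-cn\lambda^2\gamma}$.

Let $f_0$ be the population fit at $\beta(0)$. Lemma~\ref{lem:krr} gives $\norm{f_0}_\infty^2\le\norm{f_0}^2\le2\gamma/\lambda$, so $|Yf_0-f_0^2/2|\le C\sqrt\gamma/\lambda$. Using $f_0$ as a candidate in the empirical problem shows that
\[
G_n(\beta(0))\ge\gamma+(\En-\E)[Yf_0-f_0^2/2].
\]
By Hoeffding's inequality, $G_n(\beta(0))\ge g$ with probability at least $1-e^{-cn\lambda^2\gamma}$.

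On the intersection of these two events, Proposition~\ref{prop:invariant} applies with $t_0=0$. The factor two from the union bound is absorbed into $c$ by \eqref{eq:conditions}. The last sentence of the theorem follows from Lemma~\ref{lem:krr}, because $S\ne\emptyset$ implies $\E[Y|X]\ne0$. \qed

\subsection{Proof of Theorem~\ref{thm:origin}}
In this proof constants may depend on $\Q$, and hence on $p$. By \eqref{eq:negtype} and $\E[Y]=0$,
\[
\kappa:=-\E[YY'd_l(X,X')]=2\norm{\E[Y\phi(X_l)]}^2 .
\]
For $q=2$ this is positive by hypothesis. For $q=1$, $\kappa=0$ would give $\E[Y\one\{X_l>u\}]=0$ for almost every $u$, and thus $\E[Y|X_l]=0$. So $\kappa>0$ in both cases. By \eqref{eq:xi} and \eqref{eq:pinelis}, $\En[YY'd_l]\le-\kappa/2$ with probability at least $1-2e^{-cn}$. We work on this event.

The gradient formula in Lemma~\ref{lem:krr}, together with $\En[(z-Y)^2]\le2G_n$ and $\En[z^2]\le M_Y^2$, gives
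\[
\big|\,2\lambda\,\partial_lF_n(\beta)-|h'(0)|\,\En[YY'd_l]\,\big|\le C\big(\norm\beta_2+G_n(\beta)^{1/2}\big).
\]
Hence there are constants $a>0$ and $r_0\in(0,M)$ such that $\partial_lF_n(\beta)\le-a/\lambda$ whenever $\norm\beta_2\le r_0$ and $G_n(\beta)\le r_0$. Set
\[
\delta=\tfrac13\min\{r_0,\delta_0/\sqrt p\},\qquad g=\min\{r_0,a\delta,M_Y^2\}.
\]
By Lemma~\ref{lem:conc}, we may also assume $\Delta^2\le\eta_0\lambda^2g$, at a cost of $Ce^{-cn\lambda^2}$ in probability.

Let $t_0$ be the first time at which $G_n\ge g$ or $\norm\beta_2\ge r_0$. Before $t_0$ we have $\beta_l<M$, so $\dot\beta_l\ge a/\lambda$. By Lemma~\ref{lem:flow},
\[
\tfrac{d}{dt}G_n=\norm{\dot\beta}_2^2\ge(a/\lambda)\norm{\dot\beta}_2\ge a^2/\lambda^2 .
\]
Since $G_n\ge0$, it follows that $t_0\le g\lambda^2/a^2$ and that the path up to $t_0$ has length at most $g\lambda/a\le\delta\lambda$. So $\norm{\beta(t)}_2\le2\delta\lambda^{1/3}<r_0$ on $[0,t_0]$, and therefore $\beta(t_0)\in B_g$.

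Theorem~\ref{thm:radial} also applies on $[0,t_0]$, and gives $\dot\rho\le C_0\sqrt p\,\Delta^2/\lambda\le C\lambda$ almost everywhere. Thus $\rho(t_0)\le\rho(0)+C\lambda^3$, and Proposition~\ref{prop:invariant} completes the proof. \qed

\section{The Limits of Self-Penalization}\label{sec:limits}

In this section $h(u)=e^{-u}$, $M=1$, and $c,C$ are absolute constants.

\subsection{Proof of Theorem~\ref{thm:radius}}
We place the noise near an $\ell_q$ sphere, with a deviation from the sphere that is a third-order interaction. The kernel can fit this deviation cheaply only when the noise weights are large enough. This creates a barrier between the initialization and the sparse solutions.

\paragraph{The distribution.}
Let $p=k+1$, where $k\ge6$ is a large absolute constant chosen below. Let $\eps\le1/2$ be sufficiently small in terms of $k$. Let $Y=X_1$ be a uniform sign, and generate $X_N=Z\in\R^k$ independently as follows. Draw a uniform ordered triple $I=(i_1,i_2,i_3)$ of distinct indices and independent uniform signs $\zeta_1,\zeta_2,\zeta_3$. Put $\pi=\zeta_1\zeta_2\zeta_3$. Set $Z_{i_a}=\zeta_aR_a^{1/q}$ for $a=1,2,3$, and set the other coordinates to zero. Here $R_3=1$, and:
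\begin{itemize}
\item for $q=1$, $R_1=U+\eps\pi$ and $R_2=4-U$, where $U$ is independent and uniform on $[2,3]$;
\item for $q=2$, $R_1>R_2$ are the roots of $u^2-(4+\eps\pi)u+1$.
\end{itemize}
Then $S=\{1\}$, and Assumption~\ref{ass:data} holds with $M_X=4$, $M_Y=1$ and $\sigma=1/(2k)$. Let $\ell(u)=\max\{-1,\min\{u,1\}\}$ if $q=1$, and $\ell(u)=u$ if $q=2$. Write $\ell_T(x)=\prod_{j\in T}\ell(x_j)$. In both cases
\begin{equation}\label{eq:sphere}
\norm Z_q^q=5+\eps\pi,\qquad\pi=\sum_{|T|=3}\ell_T(Z).
\end{equation}

Let $A$ be the integral operator with kernel $e^{-D_N}$ on $L^2$ of the law of $Z$. The function $X_1$ is an eigenfunction of the kernel $e^{-\beta_1d_1}$, with eigenvalue $a(\beta_1)=(1-e^{-2^q\beta_1})/2$. By Lemma~\ref{lem:krr}, $F(\beta)=\frac\lambda2\ip{1}{(a(\beta_1)A+\lambda)^{-1}1}$, which is nonincreasing in $\beta_1$. Choose $\eps$ so that $\lambda=a(1)\eps^3$. Then
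\begin{equation}\label{eq:mag}
F(\beta)\ge F(1,\beta_N)=\tfrac12\eps^3\Mag(\beta_N),\qquad\Mag(\beta_N):=\ip{1}{(A+\eps^3)^{-1}1}.
\end{equation}

\paragraph{The value at the initialization.}
Let $\theta=k^{3/2}\eps$ and $\beta(0)=(1,\theta\one)$. We have $\ell(u)=\ip{\phi(u)}{\varphi}$ for a vector with $\norm\varphi^2\le2$; for $q=1$, take $\varphi$ to be the indicator of $[-1,1]$. So, in the order of positive semidefinite kernels,
\[
e^{-\theta\norm{x-x'}_q^q}=e^{-\theta\norm x_q^q-\theta\norm{x'}_q^q}\prod_je^{2\theta\ip{\phi(x_j)}{\phi(x_j')}}
\succeq e^{-\theta\norm x_q^q-\theta\norm{x'}_q^q}\Big(1+\theta^3\sum_{|T|=3}\ell_T(x)\ell_T(x')\Big).
\]
By \eqref{eq:sphere}, the function
\[
x\mapsto e^{5\theta-\theta\norm x_q^q}\Big(\cosh(\theta\eps)+\sinh(\theta\eps)\sum_{|T|=3}\ell_T(x)\Big)
\]
equals $1$ at $Z$ almost surely. By Lemma~\ref{lem:krr}, applied with response $1$ and ridge parameter $\eps^3$, its squared RKHS norm is an upper bound on $\Mag(\theta\one)$. The kernel comparison bounds this norm, and for small $\eps$ we get
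\begin{equation}\label{eq:upper}
\Mag(\theta\one)\le e^{10\theta}\Big(\cosh^2(\theta\eps)+\binom k3\frac{\sinh^2(\theta\eps)}{\theta^3}\Big)\le1+11k^{3/2}\eps .
\end{equation}

\paragraph{The barrier.}
We now bound $\Mag$ from below, uniformly on the surface $\norm{\beta_N}_1=b:=k^2\eps$.

Call a function of $Z_T$ \emph{elementary} if it is the indicator of a product of intervals ($q=1$), or a monomial of degree at most six ($q=2$). For an elementary $g$,
\begin{equation}\label{eq:parity}
|\E[\pi g(Z_T)\mid I]|\le C\eps\qquad\text{whenever }I\not\subseteq T .
\end{equation}
Indeed, $\pi$ is then independent of $U$ and of the signs that occur in $Z_T$. Fix those signs and change $\pi$ from $1$ to $-1$. For $q=2$, this changes $g$ by at most $C\eps$. For $q=1$, it changes $g$ only for $U$ in a set of measure at most $4\eps$.

Let $P$ be a product of at most three factors $d_j(Z,Z')$, and let $T$ be the set of indices involved. Then $P$ is an integral of products $g(Z_T)\tilde g(Z_T')$ of elementary functions, against a signed measure of total variation at most $C$. For $q=2$, this follows by expanding the squares. For $q=1$, use
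\[
|u-u'|=\int_{-4}^4\big(\one\{u>y\}\one\{u'\le y\}+\one\{u\le y\}\one\{u'>y\}\big)\,dy .
\]
Hence \eqref{eq:parity} gives
\begin{equation}\label{eq:higher}
|\E[\pi P]|\le C\eps\ \text{ and }\ |\E[\pi\pi'P]|\le C\eps^2\ \text{ if }|T|\le2;\qquad|\E[\pi\pi'P]|\le C(k^{-3}+\eps)^2\ \text{ if }|T|=3 .
\end{equation}

We need more precision for the first-order terms. Since $\phi(Z_j)=0$ unless $j\in I$, we have $\norm{\E\phi(Z_j)}\le C/k$ and, by \eqref{eq:parity}, $\norm{\E[\pi\phi(Z_j)]}\le C\eps/k$. By \eqref{eq:sphere} and symmetry, $\E[\pi|Z_j|^q]=\eps/k$. For large $k$, \eqref{eq:negtype} therefore yields
\begin{equation}\label{eq:first}
\E[\pi d_j]\ge\frac\eps k-\frac{C\eps}{k^2}\ge\frac{\eps}{2k},\qquad|\E[\pi\pi'd_j]|\le\frac{C\eps^2}{k^2}.
\end{equation}

Now expand $e^{-D_N}=1-D_N+D_N^2/2-D_N^3/6+O_k(\eps^4)$, where the implied constant depends only on $k$. Using $\E\pi=0$, \eqref{eq:higher} and \eqref{eq:first}, we obtain for small $\eps$
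\[
|\ip{1}{A\pi}|\ge\frac{b\eps}{2k}-O_k(\eps^3)\ge\frac{k\eps^2}3,\qquad
\ip{\pi}{A\pi}\le\frac{Cb\eps^2}{k^2}+\frac{Cb^3}{k^6}+O_k(\eps^4)\le C\eps^3 .
\]
For every $x\in\R$ we have $\ip{1}{1+x\pi}=1$. By Cauchy--Schwarz, $1/\Mag\le\ip{1+x\pi}{(A+\eps^3)(1+x\pi)}$. Minimizing over $x$ gives
\[
\frac1{\Mag(\beta_N)}\le1+\eps^3-\frac{\ip{1}{A\pi}^2}{\ip{\pi}{A\pi}+\eps^3}\le1-ck^2\eps .
\]
The constant $c$ is absolute, so we may fix $k$ with $ck^2\ge12k^{3/2}$. Then
\begin{equation}\label{eq:lower}
\Mag(\beta_N)\ge1+12k^{3/2}\eps\qquad\text{whenever }\norm{\beta_N}_1=k^2\eps .
\end{equation}

\paragraph{Conclusion.}
By \eqref{eq:mag}, \eqref{eq:upper} and \eqref{eq:lower}, the minimum of $F$ on $\{\beta\in\B:\norm{\beta_N}_1=k^2\eps\}$ is strictly larger than $F(\beta(0))$. By the uniform convergence in Lemma~\ref{lem:krr}, the same holds for $F_n$ with probability tending to one. The flow starts with $\norm{\beta_N(0)}_1=k^{5/2}\eps>k^2\eps$ and never increases $F_n$, so it never reaches this surface. Finally, $\sqrt p\,\norm{\beta_N(0)}_2\le C\lambda^{1/3}$, and $\gamma=\frac12-\frac12\eps^3\Mag(\theta\one)\ge\frac14$ for small $\eps$. \qed

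\subsection{Proof of Theorem~\ref{thm:sample}}
Let $p_\pm$ be the sample proportions of the two classes $X_1=\pm1$, and let $\bar y_\pm$ be the sample means of $Y$ in these classes. For $n\ge n_0$, with probability at least $1/2$ we have $p_\pm\ge1/4$, $\bar y_+\in(0,2)$ and $\bar y_-\in(-2,0)$. Condition on observations of $(X_1,Y)$ with these properties.

On the axis $\beta_N=0$, let $f_\pm$ be the two fitted values and $w_\pm=p_\pm(\bar y_\pm-f_\pm)$. Lemma~\ref{lem:krr} gives $\lambda f_\pm=w_\pm+e^{-2^q\beta_1}w_\mp$. If $w_+,w_-\ge0$, then $f_-\ge0$ and hence $\bar y_-\ge0$, which is false. The case $w_+,w_-\le0$ is excluded in the same way. Therefore
\[
\partial_1F_n=\lambda^{-1}2^qe^{-2^q\beta_1}w_+w_-<0
\]
along the whole axis. A trajectory that eventually stays on the axis must thus come to rest at $\beta^*=(1,0,\dots,0)$. This requires $\partial_jF_n(\beta^*)\ge0$ for all $j\ge2$.

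Since $d_j=2^{q-1}(1-X_jX_j')$, at $\beta^*$ we have
\[
2\lambda\,\partial_jF_n=2^{q-1}\big(\lambda^2\norm f^2-\En[zX_j\,z'X_j'\,e^{-d_1}]\big)\le2^{q-1}\big(\lambda^2\norm f^2-\tfrac12\En[zX_j]^2\big).
\]
The inequality holds because $e^{-d_1}-\frac12$ is a positive semidefinite kernel on $\{\pm1\}$. Comparing $f$ with the function that interpolates $\bar y_\pm$ shows that $\norm f\le C$. So $\beta^*$ is stationary only if $|\En[zX_j]|\le C\lambda$ for all $j\ge2$.

The fit is obtained from the class means by a contraction of $L^2(\Q_n)$. Hence $\En[f^2]\le4$, $|f_\pm|\le4$, and every residual satisfies $|z_i|\ge1$. The residuals do not depend on $X_N$. For independent uniform signs $\varepsilon_i$, the contraction principle \citep[Theorem 4.4]{LT91} and the standard lower bound on binomial tails give
\[
\PP\Big(\Big|\sum_iz_i\varepsilon_i\Big|>Cn\lambda\Big)\ge\tfrac12\,\PP\Big(\Big|\sum_i\varepsilon_i\Big|>Cn\lambda\Big)\ge ce^{-C'n\lambda^2}
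\]
for $\lambda\le\lambda_0$. The corresponding events for $j=2,\dots,p$ are conditionally independent, and the theorem follows. \qed

\section{Discussion}\label{sec:discussion}

Self-penalization of KRR needs neither a main effect nor an $\ell_1$-type kernel. For general noise it does need a small initialization, and the right scale is $\lambda^{1/3}$.

The phenomenon was identified for metric learning by \citet{LR20}, and the invariant-set strategy that we follow is that of \citet{JLR21}. \citet{RLJ21} derived the gradient formula for KRR and obtained high-dimensional selection guarantees using an explicit $\ell_1$ penalty.

Three later papers on the unpenalized objective are closest to ours. \citet{CLLR23} learn a full linear map. They show that empirical \emph{global} minimizers have exactly low rank with probability tending to one, for fixed $\lambda$. \citet{RLJ25} show that predictive stationary points of the \emph{population} objective discard \emph{Gaussian} noise variables. \citet{LiR25} construct Lyapunov functionals for a population Riemannian flow, again under Gaussian noise. The ideas of averaging the predictor over the noise, and of shrinking all noise weights together, come from this line of work. The Gaussian results need no restriction on the size of the noise weights. Theorems~\ref{thm:main} and~\ref{thm:radius} treat the finite-sample flow with arbitrary bounded noise, and determine the restriction that then becomes necessary.

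The quantity $\Mag$ in \eqref{eq:mag} is a regularized form of the magnitude of \citet{Lei13}. \citet{Pen26} and \citet{GT26} showed that magnitude can decrease under dilation in spaces of negative type; the examples of the latter include squared Euclidean distances. Theorem~\ref{thm:radius} needs more than a decrease along one ray. It needs a barrier in every direction, at a scale matched to the ridge parameter, and for the $\ell_1$ distance as well.

Our results have limitations. We do not claim that the dependence on $\gamma$ or $s$ is optimal. For an uninformed initialization $\gamma$ shrinks as $p$ grows, so the term $\log p$ in \eqref{eq:conditions} does not mean that interactions can be found from logarithmically many samples. Also, the distribution in Theorem~\ref{thm:radius} varies with $\lambda$, within a class on which the constants of Theorem~\ref{thm:main} are uniform. A particular noise distribution may have a larger basin.

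\appendix

\section{Preliminaries on Kernel Ridge Regression and the Flow}\label{app:prelim}

The facts in this appendix are standard; see \citet{RLJ21} and \citet{JLR21}. We include short proofs to fix the normalization.

\begin{lemma}\label{lem:krr}
Let $(X,Y)$ have any boundedly supported distribution, population or empirical. Let $K$ be the integral operator with kernel $h(D)$ on $L^2$ of this distribution. Let $f$ be the KRR fit at $\beta$, as a function of $x$, and let $z=Y-f(X)$. Then
\begin{gather*}
\lambda f(x)=\E[z\,h(D(X,x))],\qquad\lambda^2\norm f^2=\ip{z}{Kz},\qquad z=\lambda(K+\lambda)^{-1}Y,\\
F=\tfrac\lambda2\ip{Y}{(K+\lambda)^{-1}Y},\qquad\partial_jF=\tfrac1{2\lambda}\E[zz'\,|h'(D)|\,d_j],\\
G=\tfrac12\E[f^2]+\tfrac\lambda2\norm f^2=\tfrac12\ip{Y}{K(K+\lambda)^{-1}Y}\le\min\big\{\norm f^2,\ \tfrac1{2\lambda}\ip{Y}{KY}\big\}.
\end{gather*}
Moreover, $G(\beta)>0$ if and only if $\E[Y|X_{\supp\beta}]\ne0$. For fixed $\Q$ and $\lambda$, $\sup_\B|F_n-F|\to0$ in probability.
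\end{lemma}

\begin{proof}
The first identity is the optimality condition of KRR. It implies the next two and $\E[zf]=\lambda\norm f^2$, from which the formulas for $F$ and $G$ follow. Differentiating the resolvent gives $\partial_jF$. The bounds on $G$ use $\lambda\le1$, $\norm f_\infty\le\norm f$ and $K(K+\lambda)^{-1}\preceq K/\lambda$.

Next, $G(\beta)=0$ if and only if $\ip{Y}{KY}=0$. On the coordinates $T=\supp\beta$, the kernel has a strictly positive Fourier transform. So this happens exactly when $\E[Ye^{i\ip{u}{X_T}}]=0$ for all $u$, that is, when $\E[Y|X_T]=0$.

Finally, let $\Phi$ be a feature map of $h(D)$. Then $G=\frac12\ip{\E[Y\Phi]}{(\E[\Phi\otimes\Phi]+\lambda)^{-1}\E[Y\Phi]}$, so the law of large numbers in Hilbert space gives $F_n\to F$ pointwise. The convergence is uniform because all partial derivatives are bounded by $C/\lambda$.
\end{proof}

Since $\nabla F_n$ is Lipschitz on $\B$, the inclusion \eqref{eq:flow} has a unique Lipschitz solution \citep{Bre73}.

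\begin{lemma}\label{lem:flow}
For almost every $t$,
\[
\tfrac d{dt}G_n(\beta(t))=\norm{\dot\beta}_2^2,\qquad\tfrac12\tfrac d{dt}\norm{\beta_N}_2^2\le-\sum_{j\in N}\beta_j\partial_jF_n(\beta).
\]
\end{lemma}

\begin{proof}
Write $\dot\beta=-\nabla F_n-u$, where $\ip{u}{\beta'-\beta(t)}\le0$ for all $\beta'\in\B$. Taking $\beta'=\beta(t\pm\eps)$ and letting $\eps\to0$ shows that $\ip{u}{\dot\beta}=0$, which gives the first claim. Taking $\beta'=(\beta_S(t),0)$ shows that $\ip{u_N}{\beta_N}\ge0$, which gives the second.
\end{proof}

\section{Concentration: Proof of Lemma~\ref{lem:conc}}\label{app:concentration}

We use two published results. First, if $V$ is the average of $n$ independent centered vectors of norm at most $B$ in a Hilbert space, then \citep[Theorem 3.5]{Pin94}
\begin{equation}\label{eq:pinelis}
\PP(\norm V>x)\le2e^{-nx^2/(2B^2)} .
\end{equation}
Second, suppose a real process has increments of sub-Gaussian norm at most $B\varrho$, where $\varrho$ is a metric of diameter at most one with covering numbers $\mathsf N(u)$. Then with probability at least $1-2e^{-y^2}$, the oscillation of the process is at most $CB\big(\int_0^1\sqrt{\log\mathsf N(u)}\,du+y\big)$ \citep[Theorem 8.1.6]{Ver18}.

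Let $V_\alpha$ be one of the vectors inside the norms in \eqref{eq:Delta}, with $a$ and $J$ fixed. We assign $m=0$ to the first of them. Each $V_\alpha$ is an average of independent vectors of norm at most $C$. These vectors are centered, because $\E[Y|X]=\E[Y|X_S]$ and $X_S$ is independent of $X_N$. Furthermore,
\[
\norm{\psi_\alpha(x)-\psi_{\alpha'}(x)}^2\le2\sum_{j\in S}\big|\alpha_j^{1/q}-(\alpha_j')^{1/q}\big|^q|x_j|^q\le2M_X^q\,s\,\norm{\alpha-\alpha'}_\infty .
\]
Let $\varrho(\alpha,\alpha')=\min\{1,(s\norm{\alpha-\alpha'}_\infty)^{1/2}\}$. By \eqref{eq:pinelis} and the triangle inequality, the process $\alpha\mapsto\norm{V_\alpha}$ has increments of sub-Gaussian norm at most $C\varrho/\sqrt n$. The covering numbers of $[0,2M_\mu M]^S$ satisfy $\mathsf N(u)\le(1+Cs/u^2)^s$. Combining the oscillation bound with \eqref{eq:pinelis} at one point gives
\[
\PP\Big(\sup_\alpha\norm{V_\alpha}>Cn^{-1/2}\big(\sqrt{s\log(2s)}+y\big)\Big)\le4e^{-y^2}.
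\]
Under the hypothesis of the lemma, it follows that $\PP(\sup_\alpha\norm{V_\alpha}>2^mx)\le4e^{-c4^mnx^2}$. There are at most $2p^m$ processes of order $m$, and $4^m\ge1+3m$. Hence
\[
\PP(\Delta>x)\le8e^{-cnx^2}\sum_{m\ge0}\big(pe^{-3cnx^2}\big)^m\le16e^{-cnx^2}\le e^{-cnx^2/2},
\]
provided the constant in the hypothesis is large enough. \qed

\section{Extension: Weakly Dependent Noise}\label{app:dependence}

Let $S$ be any set with $\E[Y|X]=\E[Y|X_S]$, and let $\vartheta$ be the maximal correlation between $X_S$ and $X_N$. We show that Theorem~\ref{thm:main} remains valid, whenever $\gamma>0$, if $\vartheta\le c\lambda\sqrt\gamma$.

Independence was used only in Appendix~\ref{app:concentration}, to show that the second vector in \eqref{eq:Delta} is centered. In general its mean is the cross-covariance of $V=\E[Y^a|X_S]\,\psi_\alpha(X)$, a function of $X_S$, and $\xi_J$, a function of $X_N$. In orthonormal coordinates, the squared norm of this mean is
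\[
\sum_{i,j}\operatorname{Cov}(V_i,\xi_{J,j})^2\le\vartheta^2\sum_i\operatorname{Var}(V_i)\sum_j\operatorname{Var}(\xi_{J,j})\le\max\{1,M_Y^2\}\,\vartheta^2 .
\]
Applying Appendix~\ref{app:concentration} to the centered vectors gives $\PP(\Delta>x+C\vartheta)\le e^{-cnx^2}$. If $x$ and $\vartheta$ are small multiples of $\lambda\sqrt\gamma$, the hypothesis of Proposition~\ref{prop:invariant} still holds, and the rest of the proof is unchanged.

\end{document}
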